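# A Two-Point Proof of the Query Complexity of Bayesian Private Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Bayesian Private Learning, a learner uses comparison queries to locate a uniformly random target at resolution $\varepsilon$. An adversary who sees only the queries must not locate it at resolution $\delta$ with probability above $1/L$. K. Xu (2019) showed that, for fixed $\delta$ and $L$, this takes $(1+o(1))L\log(1/\varepsilon)$ queries.

We give a short, elementary proof of that theorem, with a stronger lower bound. The information-theoretic analysis is replaced by one observation: the searches for two targets at distance $s\ge\varepsilon$ must share a query that lies between them. The same observation determines the query complexity exactly when $\varepsilon$, $\delta$ and $1/L$ are powers of $1/2$, closing an additive gap of $4L$ left by earlier work.

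*Keywords*: private sequential learning, query complexity, two-point argument, proportional sampling.

## 1. Introduction

Why does a search give away what it is searching for? A shopper narrowing down a product, or a firm testing prices, ends up making many trials close to the answer. An observer who picks one trial at random then has a good guess, unless most trials are decoys.

K. Xu (2019) turned this reasoning into a lower bound that is tight to first order. The hard step is to show that *every* accurate learner makes many queries near the target. We prove this step by comparing two runs of the learner, and obtain a self-contained proof of the whole theorem.

### 1.1 The Model: Bayesian Private Learning

The model is due to Z. Xu (2017) and Tsitsiklis, Xu and Xu (2018). The *target* $X^*$ is uniform on $[0,1)$, and the learner holds an independent random *seed* $Y$.

**Definition 1 (Learner Strategy).** A strategy with $n$ queries chooses $Q_1,\dots,Q_n\in[0,1)$ in turn and receives the responses
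$$R_i=\mathbb I(X^*\le Q_i).$$
Each $Q_i$ is a function of $(R_1,\dots,R_{i-1},Y)$. The final estimate $\widehat X$ is a function of $(R_1,\dots,R_n,Y)$.

**Definition 2 ($\varepsilon$-Accuracy).** A strategy is $\varepsilon$-accurate if $|\widehat X-X^*|\le\varepsilon/2$ almost surely.

An *adversary estimator* $\widehat X^a$ is a function of $(Q_1,\dots,Q_n)$ and of a random variable $W$ independent of $(X^*,Y)$.

**Definition 3 ($(\delta,L)$-Privacy).** A strategy is $(\delta,L)$-private if every adversary estimator satisfies
$$\mathbb P\big(|\widehat X^a-X^*|\le\delta/2\big)\le 1/L.$$

The *query complexity* $N(\varepsilon,\delta,L)$ is the smallest $n$ for which some strategy has both properties.

### 1.2 Notation and Convention

Logarithms are binary and all maps are measurable. Once the seed is fixed, a target $x$ determines the queries, the responses and the estimate. We call these the *run* for $x$. The *offset* of a query $q$ in that run is $q-x$.

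K. Xu (2019) avoids rounding by assuming throughout that $\varepsilon$, $\delta$ and $1/L$ are powers of $1/2$. We call this the *dyadic convention*. We do not impose it, and write floors and ceilings where they are needed.

## 2. Main Result

**Theorem 1 (Query Complexity of Bayesian Private Learning).** *Let $L\in\mathbb N$, $0<\varepsilon<\delta/4$ and $\delta<1/L$.*

1. *Upper bound:*
$$N(\varepsilon,\delta,L)\le L\Big\lceil\log\frac1{L\varepsilon}\Big\rceil+L-1.$$
2. *Lower bound:*
$$N(\varepsilon,\delta,L)\ge L\Big\lfloor\log\frac\delta\varepsilon\Big\rfloor .$$

This contains the main theorem of K. Xu (2019), which states, under the dyadic convention, that
$$L\log\frac1\varepsilon-L\log\frac2\delta-3L\log\log\frac\delta\varepsilon\;\le\;N(\varepsilon,\delta,L)\;\le\;L\log\frac1\varepsilon-L(\log L-1)-1 .$$
Indeed, under that convention the two upper bounds are equal. For all parameters, our lower bound exceeds
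$$L\big(\log(\delta/\varepsilon)-1\big)=L\log(1/\varepsilon)-L\log(2/\delta),$$
so the loss of $3L\log\log(\delta/\varepsilon)>0$ is unnecessary.

**Corollary 1.** *For fixed $L$ and $\delta<1/L$, we have $N(\varepsilon,\delta,L)\sim L\log(1/\varepsilon)$ as $\varepsilon\to0$.*

Section 7, which is not needed for Theorem 1, finds the exact value of $N$ under the dyadic convention.

## 3. Related Literature

The upper bound comes from the Replicated Bisection strategy of Z. Xu (2017) and Tsitsiklis, Xu and Xu (2018). We only shorten its analysis.

The plan of the lower bound is that of K. Xu (2019): count the queries near the target, then let the adversary sample a query. That paper carries out the plan by introducing a discrete problem in which the learner may err. It conditions on the cell of a partition that contains the target, bounds the entropy of the responses in that cell, and applies Fano's and Jensen's inequalities. It then transfers the result to the continuous problem and tunes a discretization parameter.

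The closest later work is Xu, Xu and Yang (2021a). Their adversary discards the early queries before sampling, and their count of nearby queries is again information-theoretic. With $k=\lfloor\log\frac1{L\delta}\rfloor$, they prove the sharpest bounds we know of:
$$k+L\Big(\log\frac\delta\varepsilon-2\Big)-1\;\le\;N(\varepsilon,\delta,L)\;\le\;k+L\Big(\Big\lceil\log\frac\delta\varepsilon\Big\rceil+2\Big)-1. \tag{1}$$
Information-theoretic arguments also underlie the extensions to convex optimization by Tang, Ho and Liu (2020), who use a different privacy definition, and by Xu, Xu and Yang (2021b).

Our contribution is the way the nearby queries are counted, in Lemma 1. It needs no auxiliary problem, partition, entropy, coding theorem or convexity inequality. Its ingredients are classical. Following two inputs to their first disagreement is a standard decision-tree argument. Integrating a comparison of $x$ and $x+s$ over the prior is the device behind the Ziv–Zakai bounds in estimation (Chazan, Zakai and Ziv, 1975). We are not aware of an earlier use of this combination in private learning.

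## 4. Proof Overview

On average, a bisection search makes about one query at each of the distance scales $1/2,1/4,\dots,\varepsilon$ from the target. We show that no accurate strategy makes appreciably fewer. To tell $x$ from $x+s$, the learner must query between them, and that query is at distance between $s/2$ and $s$ from one of the two.

There are $\lfloor\log(\delta/\varepsilon)\rfloor$ scales from $\delta/2$ down to $\varepsilon$, so at least about that many queries fall within $\delta/2$ of the target on average. Privacy allows such queries to make up at most a $1/L$ fraction of the total, which gives the lower bound.

For the upper bound, the learner makes her queries depend only on the fractional part of $LX^*$, so that the integer part stays hidden.

## 5. The Upper Bound

Ignoring a null event, write $LX^*=\ell^*+U$ with $\ell^*\in\{0,\dots,L-1\}$ and $U\in(0,1)$. The variables $\ell^*$ and $U$ are independent and uniform. Put $r=\lceil\log\frac1{L\varepsilon}\rceil$. Replicated Bisection has two phases.

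1. *Phase 1.* Query $1/L,\dots,(L-1)/L$. The responses determine $\ell^*$.
2. *Phase 2.* Perform $r$ steps of bisection on $U$. To test whether $U\le t$, query $(\ell+t)/L$ for $\ell=0,\dots,L-1$, in this order, and read the response at $\ell=\ell^*$.

These $L-1+Lr$ queries confine $X^*$ to an interval of length $2^{-r}/L\le\varepsilon$. Reporting its midpoint is $\varepsilon$-accurate.

The query sequence is a function of $U$ alone. Hence, given $U$ and $W$, any adversary estimator is a constant, while $X^*$ is uniform on $L$ points spaced $1/L>\delta$ apart. At most one of these points is within $\delta/2$ of that constant, so the strategy is $(\delta,L)$-private. This proves the upper bound. $\square$

## 6. The Lower Bound

Fix an $\varepsilon$-accurate, $(\delta,L)$-private strategy with $n$ queries. For $s>0$, let
$$m(s)=\mathbb E\,\#\{i:\ -s\le Q_i-X^*<s\}.$$

### 6.1 Localized Query Complexity

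**Lemma 1 (One Query per Scale).** *If $\varepsilon\le s<1$, then $m(s)-m(s/2)\ge1-s$.*

*Proof.* For almost every seed, the error is at most $\varepsilon/2$ for almost every target. Fix such a seed. The estimate now takes finitely many values, so the error is strictly less than $\varepsilon/2$ for almost every target.

For almost every $x\in[0,1-s)$, the runs for $x$ and $x+s$ therefore end in different estimates, so their responses differ at some step. At the first such step, both runs submit the same query $q$, and $x\le q<x+s$. According to which half of this interval contains $q$,
$$q-x\in[s/2,\,s)\qquad\text{or}\qquad q-(x+s)\in[-s,\,-s/2). \tag{2}$$

Let $g^+(x)$ and $g^-(x)$ count the queries in the run for $x$ with offsets in $[s/2,s)$ and $[-s,-s/2)$, respectively. By (2),
$$\int_0^1\big(g^+(x)+g^-(x)\big)\,dx\;\ge\;\int_0^{1-s}\big(g^+(x)+g^-(x+s)\big)\,dx\;\ge\;1-s. \tag{3}$$
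The average of the left side over the seed is $m(s)-m(s/2)$. $\square$

### 6.2 Completing the Proof by Proportional Sampling

Let the adversary report one of the $n$ queries, chosen uniformly at random. She succeeds with probability at least $m(\delta/2)/n$, so privacy gives $n\ge L\,m(\delta/2)$.

Put $J=\lfloor\log(\delta/\varepsilon)\rfloor$ and $s_j=2^{-j}\delta$, so that $s_1=\delta/2$ and $s_J\ge\varepsilon$. Summing Lemma 1 over $s_1,\dots,s_J$ gives
$$n\;\ge\;L\,m(\delta/2)\;\ge\;L\sum_{j=1}^J(1-s_j)\;>\;LJ-L\delta\;>\;LJ-1 .$$
Since $n$ is an integer, $n\ge LJ$. Theorem 1 is proved. $\square$

## 7. Generalization: The Exact Query Complexity

Xu, Xu and Yang (2021a) observed that the learner can begin with ordinary bisection, and that the adversary should ignore those initial queries. Combining their idea with the two-point argument closes the gap in (1) for dyadic parameters.

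**Theorem 2 (Exact Query Complexity).** *Let $L\in\mathbb N$ and $\varepsilon,\delta\in(0,1)$ satisfy $2\varepsilon\le\delta\le1/L$. Then*
$$N(\varepsilon,\delta,L)\;\ge\;\Big\lfloor\log\frac1{L\delta}\Big\rfloor+L\Big\lfloor\log\frac\delta\varepsilon\Big\rfloor+L-1 .$$
*Equality holds whenever both logarithms are integers, and in particular under the dyadic convention.*

*Proof.* Put $k=\lfloor\log\frac1{L\delta}\rfloor$, and define $J$ and $s_j$ as in Section 6.2.

*Lower bound.* Fix an accurate, private strategy with $n$ queries. Define $m_k(s)$ like $m(s)$, but counting only indices $i>k$. We claim that, for $\varepsilon\le s<1$,
$$m_k(s)-m_k(s/2)\ge1-2^ks\qquad\text{and}\qquad m_k(s/2)\ge1-2^ks. \tag{4}$$

Fix a seed as in Lemma 1. Over all runs, the queries with index at most $k$ occupy at most $1+2+\dots+2^{k-1}=2^k-1$ points. Let $G$ be the set of $x\in[0,1-s)$ such that $[x,x+s)$ contains none of these points. Its measure is at least
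$$1-s-(2^k-1)s=1-2^ks .$$
For almost every $x\in G$, the shared query $q\in[x,x+s)$ exists and has index greater than $k$. Now count only such indices in (3), take the middle integral over $G$, and average over the seed. This gives the first inequality in (4).

The same query $q$ also satisfies
$$q-x\in[0,\,s/2)\qquad\text{or}\qquad q-(x+s)\in[-s/2,\,0).$$
Defining $g^+$ and $g^-$ by these two ranges of offsets instead gives the second inequality in (4).

Add the first inequality at $s_1,\dots,s_J$ and the second at $s_J$. Since $s_1+\dots+s_J+s_J=\delta$,
$$m_k(\delta/2)\;\ge\;J+1-2^k\delta\;\ge\;J+1-1/L .$$
This is positive, so $n>k$. An adversary who reports a uniform choice among $Q_{k+1},\dots,Q_n$ succeeds with probability at least $m_k(\delta/2)/(n-k)$. Privacy therefore gives $n-k\ge LJ+L-1$.

*Upper bound.* Suppose that $2^kL\delta=1$ and $\delta=2^J\varepsilon$. Outside a null event, write
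$$X^*=\delta\,(LB+\ell^*+U),$$
where $B\in\{0,\dots,2^k-1\}$, $\ell^*\in\{0,\dots,L-1\}$ and $U\in(0,1)$ are independent and uniform.

The learner finds $B$ by $k$ steps of ordinary bisection. She finds $\ell^*$ by querying $\delta(LB+\ell)$ for $\ell=1,\dots,L-1$. She then performs $J$ steps of bisection on $U$, testing $U\le t$ by querying $\delta(LB+\ell+t)$ for $\ell=0,\dots,L-1$. These $k+L-1+LJ$ queries confine $X^*$ to an interval of length $\varepsilon$, and she reports its midpoint.

The queries depend only on $(B,U)$. Given $(B,U,W)$, the estimator $\widehat X^a$ is a constant and $X^*$ is uniform on $L$ points spaced $\delta$ apart. Hence
$$\mathbb P\big(|\widehat X^a-X^*|<\delta/2\big)\le1/L.$$
Finally, only finitely many query sequences can occur, so $\widehat X^a$ takes finitely many values for each value of $W$. The event $|\widehat X^a-X^*|=\delta/2$ thus has probability zero, and the strategy is private. $\square$

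## 8. Concluding Remarks

The multiplicative cost of privacy can be seen one scale at a time. Accuracy forces about one query at each distance scale from the target. Privacy forces each such query within the adversary's tolerance to be accompanied, on average, by $L-1$ others.

Two questions remain. The first is the exact value of $N$ when $\delta/\varepsilon$ or $1/(L\delta)$ is not a power of two. The second is whether a two-point argument gives sharp bounds for noisy responses, or for the hyperplane queries of K. Xu (2019).
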